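\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{constraint}{Constraint}
\newtheorem*{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ti}{{t,i}}
\newcommand{\ths}{\theta^\star}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}

\title{\LARGE\bf The Price of Stage-wise Safety under Hidden Contexts:\\
Minimax Regret of Distributed Linear Bandits for Every Communication Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
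We determine the minimax regret of distributed conservative linear bandits when the context is hidden and the stage-wise constraint must hold for the context that actually occurs. There are $M$ heterogeneous agents, $T$ rounds, and a budget of $C$ bits for communication with a server. In each round the agents share one hidden context, drawn from a known distribution on at most $k\ge2$ points. Let $q=2k-3$. For Gaussian noise and fixed dimension, the minimax regret is
\[
\widetilde\Theta\Big(M\sqrt T+MT\,\big(MT+M^{q-1}\min\{C,MT\}\big)^{-1/(2q)}\Big)
\]
for all $M$ and $T$ and every budget above polylogarithmically many bits per agent. A single agent therefore has regret of order $T^{1-1/(4k-6)}$, and three possible contexts already rule out square-root regret. Matching the regret of a centralized learner can require as many bits, up to logarithms, as transmitting every reward. The upper bound comes from an algorithm that certifies safety with adaptively chosen polynomials of the rewards. The lower bound holds for all interactive protocols through the server.
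\end{abstract}

\begin{IEEEkeywords}
Distributed learning, conservative bandits, hidden contexts, Gaussian mixtures, communication complexity
\end{IEEEkeywords}

\section{Introduction}
A contextual bandit learner repeatedly picks an action, collects a reward that depends on the action and on a context, and tries to earn almost as much as it would with a known reward model. Lin and Moothedath \cite{LM} proposed a linear model with three further features. The context is hidden, and only its distribution is announced. In every round, the reward under the realized context must be at least a fixed fraction of a baseline reward. Finally, $M$ agents with related tasks face the same context and cooperate through a server.

They state an $\tO(d\sqrt{MT})$ regret bound with communication independent of $T$. Their analysis assumes that the action with the best mean is at least as good as the baseline in the realized context \cite[Assumption~3]{LM}, so the constraint is slack at the optimum. This leaves open the case that makes safety a concern: an action that is good on average and bad in some context. We ask what safety costs in that case, and how much of the cost cooperation can remove. Three effects decide the answer.

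First, safety depends on the \emph{smallest} of the rewards that an action yields across contexts. The learner sees a mixture of these rewards, so it has to locate the lowest component of a mixture. Second, agents that share a context can average their rewards \emph{within a round}. This sharpens the mixture, and is worth much more than $M$ independent samples. Third, this gain lies in correlations between agents. We show that it cannot be recovered from short summaries of their separate histories.

\subsection{Our Contributions}
Let each context distribution have at most $k\ge2$ support points, and let $C$ be the total number of bits. Define
\begin{equation}\label{eq:rate}
q=2k-3,\qquad N=MT+M^{q-1}\min\{C,MT\},\qquad \mathsf R=M\sqrt T+MT\,N^{-1/(2q)}.
\end{equation}
Our main result is that the minimax regret of safe algorithms is $\widetilde\Theta(\mathsf R)$.
\begin{enumerate}
\item Theorem~\ref{thm:upper} gives a safe algorithm with regret $\tO(\mathsf R)$. It allows arbitrary agent-specific features and an arbitrary sequence of context distributions. It needs no separation between mixture components and no diversity of the features.
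\item Theorem~\ref{thm:lower} gives a matching lower bound, already for identical agents in dimension two. With one agent the rate is $T^{1/2}$, $T^{5/6}$ and $T^{9/10}$ for $k=2$, $3$ and $4$. No exponent below one holds for all $k$.
\item Together, the two theorems give the trade-off between regret and communication. Suppose $k\ge3$ and $M=T^a$ with $0<a\le1/2$. The centralized regret is $\widetilde\Theta(\sqrt M\,T^{1-1/(2q)})$, and attaining it up to logarithms requires $\widetilde\Omega(MT)$ bits. Table~\ref{tab} shows the case $k=3$.
\item Theorem~\ref{thm:probe} treats agents that may also perturb the baseline in arbitrary directions, as in \cite{LM}. For $k\ge3$ and $T\ge M$, the minimax regret is then $\widetilde\Theta((MT)^{2/3})$.
\end{enumerate}
The bounds are tight in $M$, $T$ and $C$. We do not claim an optimal dependence on the dimension or an efficient implementation.

\begin{table}[h]
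\centering
\caption{Minimax regret, up to logarithms, for $k=3$ and $T\ge M^2$}\label{tab}
\begin{tabular}{lccc}
\toprule
Budget & $M\,\mathrm{polylog}\le C\le T/M$ & $T/M\le C\le MT$ & $C\ge MT$\\
\midrule
Regret & $M^{5/6}T^{5/6}$ & $M^{2/3}\,T\,C^{-1/6}$ & $M^{1/2}T^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\noindent{\bf Distributed bandit learning:} With observed contexts, nearly centralized regret is attainable with communication at most polylogarithmic in $T$ \cite{Wang,Amani23}. Recent work on multi-agent \cite{AML} and multi-task \cite{LM26} conservative bandits obtains square-root regret with observed features. We know of no earlier stochastic linear bandit model in which the centralized regret requires communication proportional to the number of rewards.

\noindent{\bf Constrained bandits:} Stage-wise conservative constraints were studied in \cite{KB,MTA}, and other stage-wise linear constraints in \cite{Amani19,PGB,HTA}. Our action rule takes an optimistic action and shrinks it until it is certified. This is the restrained optimism of Hutchinson, Turan and Alizadeh \cite{HTA}. Dragazis and Pacchiano \cite{DP} constrain a realized cost, with observed contexts and a known bound on the noise tail, and obtain $\tO(d\sqrt T)$ regret. Context distributions were introduced in \cite{KK} and combined with a cumulative constraint in \cite{Lin22}.

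\noindent{\bf Mixtures and communication:} Heinrich and Kahn \cite{HK} showed that a $k$-component mixture near one with $k_0$ components is estimable from $m$ samples at the rate $m^{-1/(4(k-k_0)+2)}$. Our single-agent exponent corresponds to $k_0=2$. Moment matching, Hermite statistics and interpolating polynomials are used for mixtures in \cite{WY}, and one-dimensional projections in \cite{DWYZ}. These works estimate one fixed mixture, whereas we must certify a new mixture in every round before sampling from it.

Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} determined the communication needed by two parties to estimate a correlation, using the symmetric strong data processing inequality of \cite{LCV}. Lemmas~\ref{lem:sdpi} and~\ref{lem:multi} build on their argument. The new difficulties are that there are $M$ parties, and that both hypotheses contain low-order correlations much stronger than the one to be detected.

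\section{Stochastic Linear Contextual Bandits}
We recall the two models that our problem combines.

\noindent{\bf Linear bandits with context distributions:} Action $x$ in context $c$ yields $\phi(x,c)^\top\ths$ plus noise. If only the law $\mu$ of $c$ is known, one can run a linear bandit algorithm on the mean features $\bE_{c\sim\mu}\phi(x,c)$ and treat the rest as noise. The regret is $\tO(d\sqrt T)$ \cite{AYPS,KK}.

\noindent{\bf Linear bandits with stage-wise constraints:} The learner knows a baseline reward $r_t$ and must keep $\phi(x_t,c_t)^\top\ths\ge(1-\alpha)r_t$. When $c_t$ is observed, the regret is again $\tO(d\sqrt T)$ \cite{MTA}.

Mean features do not suffice for the combined problem. Appendix~\ref{app:toy} gives two actions with the same mean feature, of which only one is safe.

\section{Problem Formulation and Notation}
\noindent{\bf Notations:} We write $[M]=\{1,\dots,M\}$, $\|z\|$ for the Euclidean norm, $\|z\|_V=\sqrt{z^\top Vz}$, and $\bar w=\min\{w,1\}$ for a number $w\ge0$. Relative entropy, mutual information and entropy are $\KL$, $I$ and $H$, in nats. The probabilists' Hermite polynomials are $\He_j$.

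\noindent{\bf Problem Formulation:} The agents share an unknown $\ths\in\bR^d$, and agent $i$ has its own feature map $\phi_i$. This includes the multi-task model of \cite{LM}, where each $\phi_i$ keeps a subset of the coordinates. In round $t$ a distribution $\mu_t$ is announced. For each agent, a baseline action with features $b_\ti(c)$ and a baseline level $r_\ti$ are also announced. These sequences are arbitrary and fixed in advance. The announcements and the feature maps are public.

We identify an action with its features as a function of the context. Agent $i$ chooses $u_\ti$ from
\[
\U_\ti=\{\gamma\,\phi_i(x,\cdot)+(1-\gamma)\,b_\ti:\ x\in\mathcal A,\ \gamma\in[0,1]\},
\]
which we assume to be compact. Thus an action can be blended with the baseline, as when a dose is reduced. This is the usual star-convexity assumption \cite{PGB,HTA}. One context $c_t\sim\mu_t$ is then drawn, independently of the past and of the actions, and is never revealed. Agent $i$ alone observes
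\[
y_\ti=u_\ti(c_t)^\top\ths+\eta_\ti .
\]
Let $\F_t$ be generated by the contexts and noises up to round $t$. Within round $t$, the letter $c$ ranges over the support of $\mu_t$.

\begin{constraint}[Performance]\label{con:safe}
For all $t$ and $i$, $\ u_\ti(c_t)^\top\ths\ge\tau_\ti:=(1-\alpha)r_\ti$.
\end{constraint}

\begin{constraint}[Communication]\label{con:bits}
Each agent has a private two-way link to the server. Each round is followed by $C$ time slots. In each slot, each link carries one bit or silence in each direction. For every sequence of rewards, at most $C$ bits are sent in total over all links and rounds. Silence and shared randomness are free.
\end{constraint}

\begin{assume}\label{as:noise}
The $\eta_\ti$ are independent $\mathcal N(0,1)$ variables.
\end{assume}
\begin{assume}
The parameter $\ths$ and all features have norm at most one. Also, $b_\ti(c)^\top\ths\ge r_\ti\ge r_l>0$ for all $t,i,c$.
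\end{assume}
\begin{assume}
Each $\mu_t$ has at most $k$ support points, each of probability at least $p>0$.
\end{assume}

Call $u\in\U_\ti$ \emph{$\theta$-safe} if $u(c)^\top\theta\ge\tau_\ti$ for all $c$. Let $\psi_t(u)=\sum_c\mu_t(c)u(c)$, and let $u^\star_\ti$ maximize $\psi_t(u)^\top\ths$ among the $\ths$-safe actions. The regret is
\[
\R_T=\sum_{t=1}^T\sum_{i=1}^M\big(\psi_t(u^\star_\ti)-\psi_t(u_\ti)\big)^\top\ths .
\]
An algorithm is \emph{admissible} if it obeys Constraint~\ref{con:bits} and, on every instance, satisfies Constraint~\ref{con:safe} with probability at least $1-\delta$. The minimax regret is the infimum over admissible algorithms of the supremum of $\bE\R_T$ over instances.

Throughout, $d\ge2$, $k\ge2$, $\alpha\in(0,1)$, $p\le1/(4k)$, $r_l\le1/8$ and $\delta\le p/10$. The limits on $p$ and $r_l$ only ensure that the class contains our hard instances. Put
\[
\Delta=\alpha r_l,\qquad L=\log(MT/\delta),\qquad n=k2^{k+1}.
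\]
The letter $K$ denotes positive constants that depend only on $d,k,p,\alpha,r_l$ and may change between occurrences. A tilde hides such a constant and a power of $L$ whose exponent depends only on $k$.

\section{Distributed Stage-wise Bandits with a Shared Hidden Context}
\subsection{Proposed Algorithm}
We call the algorithm \emph{distributed moment certification} (DiMC). Its pseudocode is Algorithm~\ref{alg}. Polynomial moments of the rewards are linear in the lifted parameter
\[
\Lambda(\theta)=(\theta^{\otimes j})_{j=0}^n,\qquad \|\Lambda(\theta)\|\le\sqrt{n+1}\ \text{ for }\|\theta\|\le1 .
\]
A \emph{measurement} in round $t$ is a pair $(X,Z)$, where $X$ is a vector known to everyone before the round and $\bE[Z\mid\F_{t-1}]=X^\top\Lambda(\ths)$. DiMC runs one ridge regression on all its measurements. It synchronizes when the determinant doubles, following \cite{AYPS,Wang}.

\noindent{\bf Construction of the Confidence Set:} Let $\bar V$ and $\bar U$ be the Gram matrix and the response sum at the last synchronization. With $\beta=KL^{(n+1)/2}$, set
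\begin{equation}\label{eq:conf}
\B_t=\big\{\theta:\ \|\theta\|\le1,\ \ \|\Lambda(\theta)-\bar V^{-1}\bar U\|_{\bar V}\le\beta,\ \ b_\ti(c)^\top\theta\ge r_\ti\text{ for all }i,c\big\}.
\end{equation}

\noindent{\bf Construction of the Actions:} Choose $\tilde\theta_t\in\B_t$ and $\tilde\theta_t$-safe actions $\tilde u_\ti\in\U_\ti$ that jointly maximize $\sum_i\psi_t(\tilde u_\ti)^\top\tilde\theta_t$. Agent $i$ plays
\begin{equation}\label{eq:act}
u_\ti=\gamma_\ti\tilde u_\ti+(1-\gamma_\ti)b_\ti,
\end{equation}
where $\gamma_\ti\in[0,1]$ is the largest value for which this action is $\theta$-safe for every $\theta\in\B_t$. The agent is \emph{restrained} if $\gamma_\ti<1$. All maxima exist by compactness, and ties are broken by a common rule.

\noindent{\bf Construction of the Measurements:} Let $G$ be a single agent or the set of all agents. Let $\Phi_G(c)$ be the matrix with rows $u_\ti(c)^\top$, $i\in G$. Under $\theta$, the reward vector $y_{t,G}$ is a Gaussian mixture whose set of centers is $A_G(\theta)=\{\Phi_G(c)\theta\}_c$. Define the width
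\begin{equation}\label{eq:width}
w_{t,G}=\max_{\theta,\theta'\in\B_t}\ \max_{z^\circ\in A_G(\theta')}\dist\big(z^\circ,A_G(\theta)\big).
\end{equation}
We write $w_\ti$ when $G=\{i\}$ and $W_t$ when $G=[M]$.

Suppose that $G$ contains a restrained agent, and take $\theta,\theta',z^\circ$ attaining \eqref{eq:width}. Lemma~\ref{lem:poly} below, applied to $A=A_G(\theta)$ and $B=A_G(\theta')$, gives a unit vector $v$ and a polynomial $F(x)=\sum_{j\le n}f_jx^j$. Let $F^\sharp=\sum_jf_j\He_j$ and $\nu=(1+M\bar w_{t,G}^2/|G|)^{-1/2}$. The \emph{test} of $G$ is
\begin{equation}\label{eq:test}
X=\nu\sum_c\mu_t(c)\Big(f_j\,(\Phi_G(c)^\top v)^{\otimes j}\Big)_{j=0}^n,\qquad Z=\nu F^\sharp(v^\top y_{t,G}).
\end{equation}
For every $\vartheta$ we have $X^\top\Lambda(\vartheta)=\nu\sum_c\mu_t(c)F(v^\top\Phi_G(c)\vartheta)$. Hence \eqref{eq:test} is a measurement by Proposition~\ref{prop:hermite}. Round $t$ uses three kinds of measurement.
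\begin{itemize}
\item The \emph{mean measurement} is $Z=\frac1M\sum_iy_\ti$. Its vector $X^{\rm mean}$ equals $\frac1M\sum_i\psi_t(u_\ti)$ in the block $j=1$ and is zero elsewhere.
\item A \emph{local test} is the test of $\{i\}$. It is taken for each restrained agent $i$.
\item The \emph{pooled test} is the test of $[M]$. It is taken if some agent is restrained and $W_t>\epsilon_0$. Such a round is called \emph{pooled}.
\end{itemize}
The threshold is $\epsilon_0=\max\{C_0/C,1/T\}^{1/(2q)}$, where $C_0=KML^{n+3}$. We assume $C\ge C_0$, so that $\epsilon_0\le1$.

\begin{algorithm}[h]
\caption{Distributed Moment Certification (DiMC)}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} $V_0=\bar V=I$, $\bar U=0$, and $U_0=U_1=\dots=U_M=0$
\For{$t=1,\dots,T$}
\State Form $\B_t$. If it is empty, play the baselines, set $V_t=V_{t-1}$, and go to the next round
\State All parties compute the actions \eqref{eq:act} and the vectors $X$ of this round's measurements
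\State Agent $i$ plays $u_\ti$, observes $y_\ti$, and adds $X^{\rm mean}y_\ti/M$ to $U_i$
\State Each restrained agent $i$ adds $XZ$ for its local test to $U_i$
\If{the round is pooled}
\State All agents send their rewards, and the server adds $XZ$ for the pooled test to $U_0$
\EndIf
\State All parties set $V_t=V_{t-1}+\sum XX^\top$, summing over this round's measurements
\If{$\det V_t>2\det\bar V$}
\State Agent $i$ sends $U_i$, the server returns $\bar U=\sum_{i=0}^MU_i$, and all parties set $\bar V=V_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every transmitted number is clipped to $[-e^{KL},e^{KL}]$ and rounded to a multiple of $e^{-KL}$, so it takes at most $KL$ bits. All parties use the same rounded $\bar U$. The actions, the matrices $V_t$ and the message schedule are therefore public.

\subsection{Theoretical Analysis on Safety Guarantees}
We first construct the polynomials. They must separate two sets of centers and stay bounded near all centers of the first set, even when those centers are of order $\sqrt M$ apart.

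\begin{lemma}\label{lem:poly}
Let $A,B\subset\bR^m$ be nonempty sets of at most $k$ points each. Let $z^\circ\in B$, $w=\dist(z^\circ,A)>0$ and $R=\max\{w,1\}$. Suppose that $w>\Delta/4$, or that both sets have diameter at least $\Delta/2$. Then there are a unit vector $v$ and a polynomial $F$ of degree at most $n$ such that
\begin{enumerate}
\item[(i)] $F(v^\top z)=0$ for $z\in A$, $\ F(v^\top z)\ge0$ for $z\in B$, and $F(v^\top z^\circ)\ge\bar w^q/K$;
\item[(ii)] $|F|\le1$ on $[v^\top z-R,\,v^\top z+R]$ for every $z\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The direction.} We use Bang's sign argument \cite{Bang}. For $z\in(A\cup B)\setminus\{z^\circ\}$, let $e_z=(z-z^\circ)/\|z-z^\circ\|$. Choose signs that maximize the norm of $v_0=\sum_z\pm e_z$. Flipping one sign does not increase the norm, which gives $|v_0^\top e_z|\ge1$. Since $\|v_0\|\le2k$, the vector $v=v_0/\|v_0\|$ satisfies
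\[
|v^\top(z-z^\circ)|\ge\|z-z^\circ\|/(2k)\qquad(z\in A\cup B).
\]
We work in the coordinate $x=v^\top(z-z^\circ)/R$. The image of $z^\circ$ is $0$, and the images of $A$ have modulus at least $\varepsilon:=\bar w/(2k)$.

\emph{The signs.} List the images of the points of $A$, followed by those images of points of $B$ that have modulus at least $\varepsilon$. Keep repetitions. The list has at most $2k-1=q+2$ entries. Let $P(x)=\prod(1-x/x')$, the product over the entries $x'$. Then $P(0)=1$ and $P$ vanishes on the list. At the remaining images of $B$, every factor is positive.

If $w>\Delta/4$, all entries have modulus at least $\Delta/(8k)$. Otherwise $R=1$, and each of $A$ and $B$ has a point at distance at least $\Delta/4$ from $z^\circ$. These give two entries of modulus at least $\Delta/(8k)\ge\varepsilon$. In both cases, $|1-x/x'|\le(1+|x|)/\min\{|x'|,1\}$ yields
\begin{equation}\label{eq:P}
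|P(x)|\le(8k/\Delta)^2\,\varepsilon^{-q}\,(1+|x|)^{2k}.
\end{equation}

\emph{The damping.} Let $x_1,\dots,x_l$ be the images of $A$ of modulus at least one, in order of nondecreasing modulus. Put $m_j=k2^j$, so that $m_j=2k+\sum_{i<j}m_i$. Let $Q(x)=\prod_j(1-x/x_j)^{m_j}$. Then $Q\ge0$, $Q(0)=1$ and $2k+\deg Q\le n$. We claim that
\begin{equation}\label{eq:Q}
(1+|x|)^{2k}Q(x)\le3^n
\end{equation}
whenever $x$ is within distance one of an image of $A$. If that image has modulus less than one, then $|x|\le2$ and each linear factor has modulus at most $3$. Suppose instead that $|x-x_j|\le1$. Then $1+|x|$ and the factors with $i<j$ are at most $3|x_j|$ in modulus. Factor $j$ is at most $1/|x_j|$, and the factors with $i>j$ are at most $3$. The powers of $|x_j|$ cancel by the choice of $m_j$, which proves \eqref{eq:Q}.

Take $F=3^{-n}(\Delta/(8k))^2\varepsilon^qPQ$, written in the original coordinate. Part (i) holds by construction, and (ii) follows from \eqref{eq:P} and \eqref{eq:Q}.
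\end{proof}

The next lemma explains the value of $q$. A restrained action has one center near the threshold and another near or above the baseline level. Its $k$ centers cannot all merge, and this lowers the exponent from $2k-1$ to $2k-3$.

\begin{lemma}\label{lem:width}
Let $\B_t\ne\emptyset$, let agent $i$ be restrained, and let $G$ be $\{i\}$ or $[M]$.
\begin{enumerate}
\item[(i)] $\Delta(1-\gamma_\ti)\le w_\ti\le w_{t,G}$.
\item[(ii)] Lemma~\ref{lem:poly} applies to the maximizers in \eqref{eq:width}, and the test of $G$ satisfies $X^\top(\Lambda(\theta')-\Lambda(\theta))\ge\nu\,\bar w_{t,G}^{\,q}/K$.
\item[(iii)] $\sum_{j=1}^Mw_{t,j}\le\sqrt{kdM}\,W_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\gamma_\ti<1$ is maximal, $u_\ti(c)^\top\vartheta=\tau_\ti$ for some $c$ and some $\vartheta\in\B_t$. By \eqref{eq:act}, every point of $A_{\{i\}}(\tilde\theta_t)$ is at least $\tau_\ti+(1-\gamma_\ti)\Delta$. This gives the first inequality. The second holds because a coordinate projection does not increase distances.

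(ii) By (i), $w_{t,G}>0$. The baseline is $\tilde\theta_t$-safe, so optimality of $\tilde u_\ti$ gives $\psi_t(\tilde u_\ti)^\top\tilde\theta_t\ge\psi_t(b_\ti)^\top\tilde\theta_t\ge r_\ti$. Hence $A_{\{i\}}(\tilde\theta_t)$ has a point that is at least $r_\ti\ge\tau_\ti+\Delta$. For every $\vartheta\in\B_t$, the set $A_{\{i\}}(\vartheta)$ comes within $w_\ti$ of this point and also within $w_\ti$ of $\tau_\ti$. So $A_G(\vartheta)$ has diameter at least $\Delta-2w_{t,G}$, and Lemma~\ref{lem:poly} applies. Its part (i) gives $X^\top\Lambda(\theta)=0$ and $X^\top\Lambda(\theta')\ge\nu pF(v^\top z^\circ)$.

(iii) Let $E\subset\bR^M$ be spanned by the columns of all the matrices $\Phi_{[M]}(c)$. Let $\ell_j$ be the norm of the projection of the $j$th basis vector onto $E$. Then $\sum_j\ell_j^2=\dim E\le kd$. For any $\theta,\theta'\in\B_t$ and any $c$, there is $c'$ such that $z=\Phi_{[M]}(c)\theta'-\Phi_{[M]}(c')\theta$ has norm at most $W_t$. Since $z\in E$, we have $|z_j|\le\ell_jW_t$. Thus $w_{t,j}\le\ell_jW_t$, and Cauchy--Schwarz finishes the proof.
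\end{proof}

\begin{lemma}\label{lem:conf}
We always have $\log\det V_T\le KL$. With probability at least $1-e^{-L}$, we have $\ths\in\B_t$ for all $t$. On that event DiMC satisfies Constraint~\ref{con:safe}.
\end{lemma}
\begin{proof}
Consider a test, and let $x_0=v^\top z$ with $z\in A$. Norms on polynomials of degree at most $n$ are equivalent, so Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:taylor}
F(x_0+Rx)=\sum_{j=1}^na_jx^j,\qquad\sum_j|a_j|\le K.
\end{equation}
As $|x_0|\le\sqrt M$ and $R\ge1$, we get $|f_j|\le KM^{n/2}$ and $\|X\|\le KM^n$. There are at most $(M+2)T$ measurements, so $\log\det V_T\le KL$.

Suppose that $\ths\in\B_t$. By \eqref{eq:width}, each number $x_c=v^\top\Phi_G(c)\ths$ is within $w_{t,G}=R\bar w_{t,G}$ of some such $x_0$. Then \eqref{eq:taylor} and Proposition~\ref{prop:hermite} give
\begin{equation}\label{eq:noise}
|F(x_c)|\le K\bar w_{t,G},\qquad|F^\sharp(x_c+\eta)|\le K(1+|\eta|)^n .
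\end{equation}
Collect the errors $Z-X^\top\Lambda(\ths)$ of round $t$ in a vector. Write it as $e'+e''$, where $e'$ is its conditional mean given $\F_{t-1}$ and $c_t$. Given $\F_{t-1}$, the vector $e'$ is centered. By \eqref{eq:noise}, its coordinate for a local test is at most $K\nu\bar w_\ti\le K/\sqrt M$ in modulus. Its at most two other coordinates are bounded by $K$. Hence $\|e'\|\le K$, although all its coordinates depend on the same context.

Given $\F_{t-1}$ and $c_t$, each coordinate of $e''$ is a centered function of one standard Gaussian $\eta$, bounded by $K(1+|\eta|)^n$. Multiply it by $\mathbf 1\{|\eta|\le\ell\}$ and recenter it, where $\ell=K\sqrt L$. Call the resulting vector $e'''$. With probability at least $1-e^{-L}/2$, all the $\eta_\ti$ and all these Gaussians are at most $\ell$ in modulus. On this event $\mathcal E$, each coordinate of $e''-e'''$ is at most $Ke^{-\ell^2/4}$ in modulus. For a suitable constant in $\ell$, these differences have total Euclidean norm at most one over all rounds.

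The coordinates of $e'''$ are centered and bounded by $K\ell^n$. All but at most two are conditionally independent. Put $e_t=e'+e'''$ if $\ths\in\B_t$, and $e_t=0$ otherwise. By Hoeffding's lemma and H\"older's inequality, $e_t$ satisfies the hypothesis of Proposition~\ref{prop:self} with $\sigma=KL^{n/2}$. So, with probability at least $1-e^{-L}/2$, the sum $S_t$ in that proposition obeys $\|S_t\|_{V_t^{-1}}\le KL^{(n+1)/2}$ for all $t$.

On $\mathcal E$, all rewards and coefficients are bounded by $e^{KL}$. With a large enough constant in the quantizer, nothing is clipped and rounding changes $\bar U$ by at most one in norm. Assume both events, and suppose that $\ths\in\B_s$ for all $s\le t$. A synchronization after round $t$ then gives
\[
\|\Lambda(\ths)-\bar V^{-1}\bar U\|_{\bar V}\le\|\Lambda(\ths)\|+\|S_t\|_{V_t^{-1}}+1+1\le\beta .
\]
For the truncation errors we used $\|\sum_jX_ja_j\|_{V_t^{-1}}\le(\sum_ja_j^2)^{1/2}$. Since $\ths\in\B_1$, induction proves the second claim. The last claim follows from the definition of $\gamma_\ti$.
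\end{proof}

\subsection{Regret Analysis}
By Lemma~\ref{lem:conf}, the number $J$ of synchronizations is at most $KL$. Call a round \emph{regular} if $\B_t\neq\emptyset$ and it does not end with a synchronization.

\begin{lemma}\label{lem:pot}
For some $\Gamma=KL^{n+2}$, the following bounds hold, with all sums restricted to regular rounds:
\begin{equation}\label{eq:pot}
\sum_{(t,i)\ \mathrm{restrained}}\frac{\bar w_\ti^{2q}}{1+M\bar w_\ti^2}\le\Gamma,\qquad\qquad\sum_{t\ \mathrm{pooled}}\bar W_t^{2q}\le\Gamma .
\end{equation}
If $\ths\in\B_t$ for all $t$, then also $\sum_t\big(\frac1M\sum_i\psi_t(u_\ti)^\top(\tilde\theta_t-\ths)\big)^2\le\Gamma$.
\end{lemma}
\begin{proof}
In a regular round, $V_t\succeq\bar V$ and $\det V_t\le2\det\bar V$, so $V_t\preceq2\bar V$. For each measurement of that round and all $\theta,\theta'\in\B_t$,
\[
\big(X^\top(\Lambda(\theta')-\Lambda(\theta))\big)^2\le4\beta^2\|X\|^2_{\bar V^{-1}}\le8\beta^2\|X\|_{V_t^{-1}}^2 .
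\]
The sum of $\|X\|^2_{V_t^{-1}}$ over round $t$ is $\mathrm{tr}(I-V_t^{-1}V_{t-1})\le\log(\det V_t/\det V_{t-1})$. Hence the left sides, with any choice of $\theta,\theta'$ for each measurement, sum to at most $8\beta^2\log\det V_T$. For the tests, apply Lemma~\ref{lem:width}(ii), noting that $\nu^2\ge1/2$ for a pooled test. For the mean measurements, take the pair $\ths,\tilde\theta_t$.
\end{proof}

\begin{theorem}\label{thm:dec}
If $\ths\in\B_t$ for all $t$, the regret of DiMC satisfies
\[
\R_T\le\underbrace{M\sqrt{\Gamma T}}_{\text{Term 1}}+\underbrace{2MJ}_{\text{Term 2}}+\underbrace{2\sum_{t\ \mathrm{regular}}\ \sum_{i=1}^M(1-\gamma_\ti)}_{\text{Term 3}} .
\]
\end{theorem}
\begin{proof}
A round that is not regular costs at most $2M$. In a regular round, $(\ths,(u^\star_\ti)_i)$ is feasible for the optimistic choice. The regret of the round is therefore at most
\[
\sum_i\big(\psi_t(\tilde u_\ti)^\top\tilde\theta_t-\psi_t(u_\ti)^\top\ths\big)\le2\sum_i(1-\gamma_\ti)+\sum_i\psi_t(u_\ti)^\top(\tilde\theta_t-\ths).
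\]
Sum over $t$, and use Cauchy--Schwarz with the last claim of Lemma~\ref{lem:pot}.
\end{proof}

Term 1 is the cost of learning the means, Term 2 is the cost of delayed sharing, and Term 3 is the cost of certification. We bound Term 3 once through the pooled tests and once through the local tests.

\begin{theorem}\label{thm:upper}
For all $M,T\ge1$ and $C\ge C_0=\tO(M)$, DiMC is admissible and $\bE\R_T=\tO(\mathsf R)$ on every instance, with $\mathsf R$ as in \eqref{eq:rate}.
\end{theorem}
\begin{proof}
Safety follows from Lemma~\ref{lem:conf}, as $e^{-L}\le\delta$. The failure event adds at most $2MTe^{-L}\le1$ to the expected regret. Terms 1 and 2 are $\tO(M\sqrt T)$. Let $S$ be half of Term 3, and let $\bar C=\min\{C,MT\}\ge M$.

\emph{Pooled tests.} By Lemma~\ref{lem:width}, a regular round with a restrained agent adds at most $\min\{M,K\sqrt M\,W_t\}$ to $S$. Other rounds add nothing. By \eqref{eq:pot}, at most $\Gamma$ of these rounds have $W_t>1$. If $\epsilon_0<W_t\le1$, then $W_t\le\epsilon_0^{1-2q}W_t^{2q}\le T\epsilon_0W_t^{2q}$. The remaining rounds have $W_t\le\epsilon_0$. Since $\epsilon_0=\tO((\bar C/M)^{-1/(2q)})$, we obtain
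\begin{equation}\label{eq:pool}
S\le M\Gamma+K\sqrt M\,T\epsilon_0(1+\Gamma)=\tO\big(M+MT(M^{q-1}\bar C)^{-1/(2q)}\big).
\end{equation}
If $T<M^{q-1}$, then $N\le2M^{q-1}\bar C$, and \eqref{eq:pool} suffices.

\emph{Local tests.} Lemma~\ref{lem:width} also gives $1-\gamma_\ti\le\bar w_\ti/\Delta$. If $q=1$, then \eqref{eq:pot} yields $\sum\bar w_\ti^2\le2M\Gamma$, so $S=\tO(M\sqrt T)$.

Now let $q\ge3$ and $T\ge M^{q-1}$. Put $\epsilon_1=(MT)^{-1/(2q)}$ and $h(w)=w^{2q}/(1+Mw^2)$. Then $M\epsilon_1^2\le1$, so $h(\epsilon_1)\ge1/(2MT)$. Since $h(w)/w$ is increasing, $w\le\epsilon_1+\epsilon_1h(w)/h(\epsilon_1)$ for all $w\ge0$. By \eqref{eq:pot},
\begin{equation}\label{eq:local}
S\le MT\epsilon_1(1+2\Gamma)/\Delta=\tO\big(MT(MT)^{-1/(2q)}\big).
\end{equation}
The smaller of \eqref{eq:pool} and \eqref{eq:local} is $\tO(\mathsf R)$.

{\bf Communication:} The bounds \eqref{eq:pot} hold for every reward sequence. So there are at most $J+\Gamma\epsilon_0^{-2q}$ pooled rounds. Each pooled round and each synchronization takes at most $KML$ bits. With a suitable constant in $C_0$, the total is at most $C_0\epsilon_0^{-2q}\le C$.
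\end{proof}

\section{Matching Lower Bound}
We treat the two terms of $\mathsf R$ separately. All instances have identical agents and a fixed context distribution. They use two coordinates, with the others set to zero. Each has two actions $x_+,x_-$ and a baseline with feature $(\sqrt2/8,0)$ and level $r_\ti=1/8$. The parameter is $\theta_s$ for an unknown sign $s$. Auxiliary symbols in this section are independent of those in the previous one.

\subsection{The Cost of a Shared Context}
\begin{lemma}\label{lem:mean}
Every algorithm has $\bE\R_T\ge M\sqrt T/64$ on some instance with two contexts in which every action is at least as good as the baseline in both contexts.
\end{lemma}
\begin{proof}
Let $c=\pm1$ with probabilities $1/2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. Take $\theta_s=(1,s)/\sqrt2$ and $\phi(x_a,c)=\sqrt2\,(3/8,ac/8)$. The reward of $x_a$ is $3/8+asc/8\ge1/4$, with mean $3/8+as\varepsilon/4$. Any play that puts no weight on $x_s$ costs at least $\varepsilon/2$.

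The observations depend on $s$ only through $(sc_t)_{t\le T}$. The two laws of this sequence have relative entropy at most $4T\varepsilon^2/(1/4-\varepsilon^2)\le4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two expected regrets therefore sum to at least $MT\varepsilon/4$.
\end{proof}

\subsection{Information Carried by a Protocol}
The next lemma is a symmetric strong data processing inequality in the sense of \cite{LCV,HLPS}, for sources with a bounded density ratio. The conditioning in its proof is the usual one from direct-sum arguments \cite{BBCR}.

\begin{lemma}\label{lem:sdpi}
Let $(X_t,X'_t)$, $t\le T$, be independent pairs. Suppose that pair $t$ has density $1+h_t$ with respect to the product of its marginals, where $|h_t|\le\rho\le1/2$. Let $\Pi$ be a finite-valued function of $(X,X')$ whose level sets are product sets. Then
\[
I(X;X')-I(X;X'\mid\Pi)\le128\rho^2H(\Pi).
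\]
\end{lemma}
\begin{proof}
Let $V_t=(\Pi,X_{<t},X'_{>t})$. By the chain rule, $I(X;X'\mid\Pi)\ge\sum_tI(X_t;X'_t\mid V_t)$. So the left side is at most $\sum_tD_t$, where $D_t=I(X_t;X'_t)-I(X_t;X'_t\mid V_t)$.

Fix $t$. Integrals and $L^1$ norms below refer to the marginals of pair $t$. Given $(X_{\le t},X'_{\ge t})$, the variables $X_{>t}$ and $X'_{<t}$ are independent. Since $\Pi$ has product level sets, the density of pair $t$ given $V_t$ has the form
\[
f(x)f'(x')\,(1+h_t(x,x'))/\zeta .
\]
Here $f,f'\ge0$ and $\zeta$ depend on $V_t$. We normalize $\int f=\int f'=1$, so that $\zeta\ge1/2$. Averaging over $V_t$ gives $\bE[f(x)f'(x')/\zeta]=1$ almost everywhere. Integrating this identity gives $\bE[1/\zeta]=1$.

Let $a(x)=\int h_t(x,\cdot)f'$ and $a'(x')=\int h_t(\cdot,x')f$. The conditional marginal densities are $f(1+a)/\zeta$ and $f'(1+a')/\zeta$. Therefore
\[
D_t=\bE\log\frac{(1+a(X_t))(1+a'(X'_t))}{\zeta}\le\bE\big[a(X_t)+a'(X'_t)+1/\zeta-1\big].
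\]
The function $h_t$ integrates to zero in each variable, so $|a|\le\rho\|f'-1\|_1$. Also $\int fa=\zeta-1$. It follows that
\[
\bE[a(X_t)\mid V_t]\le1-1/\zeta+2\rho^2\|f'-1\|_1^2,
\]
and symmetrically for $a'$. Using $\bE[1/\zeta]=1$, we get $D_t\le2\rho^2\,\bE[\|f-1\|_1^2+\|f'-1\|_1^2]$.

Given $X'_t$, the density of $X_t$ is $1+h_t$. Given $V_t$ as well, it is $\omega f(1+h_t)$, with $\omega=1/(1+a'(X'_t))$. Since $|\omega-1|\le\|\omega f-1\|_1$, these densities are at $L^1$ distance at least $\|\omega f-1\|_1/2\ge\|f-1\|_1/4$. Pinsker's inequality gives $\bE\|f-1\|_1^2\le32I(X_t;V_t\mid X'_t)$. Finally, independence of the pairs gives
\[
\sum_tI(X_t;V_t\mid X'_t)=\sum_tI(X_t;\Pi\mid X_{<t},X'_{\ge t})\le\sum_tI(X_t;\Pi\mid X_{<t},X')\le H(\Pi).
\]
The same argument, in reverse order of time, applies to $f'$. Adding the two bounds proves the lemma.
\end{proof}

In a \emph{protocol}, agent $i$ holds the column $(Y_\ti)_{t\le T}$ of an array $Y$, and the parties communicate under Constraint~\ref{con:bits}. The transcript $\Pi$ records all symbols, including silences. Put $L_0=\log(4eMT)$.

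\begin{lemma}\label{lem:multi}
Suppose that all entries of $Y$ are independent under $P$. Under $Q$, suppose that the rows are independent and row $t$ has density $1+g_t$ with respect to its law under $P$. Assume that $|g_t|\le1/2$, and that changing one coordinate changes $g_t$ by at most $\rho\le1/8$. Then every protocol satisfies
\[
\KL(Q_\Pi\|P_\Pi)\le\sum_{t,i}\KL(Q_{Y_\ti}\|P_{Y_\ti})+2048\,\rho^2CL_0 .
\]
\end{lemma}
\begin{proof}
By convexity we may fix all random seeds. Expand $\KL(Q_\Pi\|P_\Pi)$ by the chain rule over the symbols in time order. The server's symbols are functions of earlier symbols and contribute zero.

Fix an agent $i$. Let $X$ be its column, $X'$ the other columns, and $\Pi_i$ the transcript of its link. Put $\widehat P=P_X\otimes Q_{X'}$. The level sets of $\Pi_i$ and of its prefixes are product sets in $(X,X')$. Condition on $X'$ and on a prefix $\pi$ of $\Pi_i$. Under both $P$ and $\widehat P$, the law of $X$ is then $P_X$ conditioned on a set that depends only on $\pi$. So the law of the agent's next symbol depends only on $\pi$, and is the same under $P$ and $\widehat P$.

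The whole past transcript is a function of $(X',\pi)$. By convexity, conditioning on $(X',\pi)$ in place of the past transcript can only increase the agent's terms in the chain rule. These terms therefore sum to at most $\KL(Q_{X'\Pi_i}\|\widehat P_{X'\Pi_i})$. With information quantities taken under $Q$,
\[
\KL(Q_X\|P_X)+I(X;X')=\KL(Q_{XX'}\|\widehat P_{XX'})\ge\KL(Q_{X'\Pi_i}\|\widehat P_{X'\Pi_i})+I(X;X'\mid\Pi_i).
\]
The inequality uses the chain rule and the fact that $\widehat P_{X\mid X'\Pi_i}$ depends only on $\Pi_i$.

Let $1+g'$ and $1+g''$ be the densities of $X_t$ and $X'_t$ under $Q$, relative to $P$. Then $|g'|\le\rho$, $|g_t-g''|\le\rho$ and $1+g''\ge1/2$. Hence
\[
|h_t|=\Big|\frac{1+g_t}{(1+g')(1+g'')}-1\Big|\le\frac{3\rho}{1-\rho}\le4\rho .
\]
By Lemma~\ref{lem:sdpi}, agent $i$ contributes at most $\sum_t\KL(Q_{Y_\ti}\|P_{Y_\ti})+2048\rho^2H(\Pi_i)$.

It remains to bound the entropies. There are $2MTC$ symbols, of which at most $C$ are not silent. Let $h_2$ be the binary entropy. Subadditivity and concavity give $\sum_iH(\Pi_i)\le2MTC\,h_2(1/(2MT))+C\log2\le CL_0$.
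\end{proof}

\subsection{The Cost of Certification}
Let $k\ge3$, so that $q\ge3$ is odd. Let $\xi=\cos(2\pi j/q)$, with $j$ uniform on $\{0,\dots,q-1\}$. This variable takes $k-1$ values, each with probability at least $1/q$. Its maximum is $1$ and its minimum is $-\cos(\pi/q)$.

For odd $m<q$, the function $\cos^m$ contains only odd frequencies of modulus less than $q$. None is divisible by $q$, so $\bE\xi^m=0$. Thus $\xi$ and $-\xi$ have the same moments up to order $q-1$, but different minima.

\begin{lemma}\label{lem:test}
Let $Y_\ti=s\epsilon\xi_t+\eta_\ti$, where the $\xi_t$ are independent copies of $\xi$. Put $\lambda=\sqrt M\epsilon$.
\begin{enumerate}
\item[(i)] If $\lambda\le1$, the laws of $Y$ under $s=-1$ and $s=+1$ have relative entropy at most $KT\lambda^{2q}$.
\item[(ii)] There is $c_q>0$, depending only on $q$, with the following property. If $C\ge M$ and $\epsilon^{2q}N\le c_qL_0^{-(q+2)}$, then the two laws of the transcript of any protocol have total variation distance at most $1/2$.
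\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal N_z=\mathcal N(\epsilon z\mathbf 1,I_M)$. The two laws of one row are $P_\pm=\bE\,\mathcal N_{\pm\xi}$. Neither is a product measure. For each value $z$ of $\xi$, define $g_z=d(P_--P_+)/d\mathcal N_z$. Then
\begin{equation}\label{eq:fake}
P_+=\bE\,\mathcal N_\xi,\qquad P_-=\bE\big[(1+g_\xi)\,\mathcal N_\xi\big].
\end{equation}
We have represented $P_-$ through the latent variable of $P_+$. Conditioning on that variable will remove the correlations common to both hypotheses.

Under $\mathcal N_z$, write a row as $\epsilon z\mathbf 1+\eta$ and put $S=M^{-1/2}\sum_i\eta_i$. With $e(u,S)=\exp(uS-u^2/2)$, we have $g_z=G_\lambda(S)$, where
\begin{equation}\label{eq:G}
G_\lambda(S)=\bE_\xi\big[e(\lambda(-\xi-z),S)-e(\lambda(\xi-z),S)\big]=\sum_{j\ge q}\frac{m_j\lambda^j}{j!}\He_j(S),\qquad|m_j|\le2^{j+1}.
\end{equation}
The terms with $j<q$ cancel because the moments match. Integrating out the other coordinates gives $\bE[g_z\mid\eta_i]=G_\epsilon(\eta_i)$. For $\lambda\le1$, Proposition~\ref{prop:hermite} and $\|e(u,\cdot)\|_4=\exp(3u^2/2)$ yield
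\begin{equation}\label{eq:norms}
\|g_z\|_2^2\le K\lambda^{2q},\qquad\|\bE[g_z\mid\eta_i]\|_2^2\le K\epsilon^{2q},\qquad\|g_z\|_4\le K,
\end{equation}
with norms under $\mathcal N_z$. By convexity of $1/x$, we have $\chi^2(P_-\|P_+)\le\bE\|g_\xi\|_2^2$. Since $\KL\le\chi^2$, this proves (i).

In (ii) we have $N\ge M^q$, so $\lambda^{2q}\le c_qL_0^{-(q+2)}$. If $C\ge MT$, then $N\ge M^qT$, and (ii) follows from (i) and Pinsker's inequality. Assume from now on that $C<MT$.

The function $1+g_z$ may be negative in the tails, so we truncate it. Let $\ell=K\sqrt{L_0}\ge1$, and let $[\,\cdot\,]$ denote clipping to $[-\ell,\ell]$. Let $\tilde g_z$ be $G_\lambda\big(\big[M^{-1/2}\sum_i[\eta_i]\big]\big)$ minus its mean under $\mathcal N_z$. The constant $c_q$ is chosen after the constant in $\ell$, so $\lambda\ell$ is as small as we wish.

Apply Taylor's theorem in $u$ to \eqref{eq:G}, using $\partial_u^je=\He_j(S-u)\,e$ and $\partial_Se=ue$. The terms of order less than $q$ cancel, and we get $|G_\lambda|,|G'_\lambda|\le K(\lambda\ell)^q$ on $[-\ell,\ell]$. Hence $|\tilde g_z|\le1/2$, and changing one coordinate changes $\tilde g_z$ by at most
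\[
\rho=K\ell(\lambda\ell)^q/\sqrt M\le1/8,\qquad\text{where}\qquad\rho^2\le KL_0^{q+1}M^{q-1}\epsilon^{2q}.
\]
Clipping has an effect with probability at most $2(M+1)e^{-\ell^2/2}$. The function $g_z$ has mean zero, and centering does not increase the $L^2$ norm. By H\"older's inequality and \eqref{eq:norms}, a large enough constant in $\ell$ gives
\begin{equation}\label{eq:close}
\|\tilde g_z-g_z\|_2\le1/(100MT).
\end{equation}

Fix $z_1,\dots,z_T$. Apply Lemma~\ref{lem:multi} to $P=\bigotimes_t\mathcal N_{z_t}$ and $Q=\bigotimes_t(1+\tilde g_{z_t})\mathcal N_{z_t}$. Bound the marginal terms by $\chi^2$, using \eqref{eq:norms} and \eqref{eq:close}. For small $c_q$ this gives
\[
\KL(Q_\Pi\|P_\Pi)\le KMT\epsilon^{2q}+\frac1{5000}+KL_0^{q+2}M^{q-1}C\epsilon^{2q}\le\frac18 .
\]
The transcripts are thus within $1/4$ in total variation. Now average over independent $z_t$ distributed as $\xi$. The average of $P$ is $P_+^{\otimes T}$. By \eqref{eq:fake} and \eqref{eq:close}, the average of $Q$ is within $1/200$ of $P_-^{\otimes T}$ in total variation. This proves (ii).
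\end{proof}

\begin{theorem}\label{thm:lower}
For all $M,T\ge1$ and $C\ge M$, every admissible algorithm has $\bE\R_T\ge\mathsf R/(KL_0)$ on some instance. Hence the minimax regret is $\widetilde\Theta(\mathsf R)$ for all $C\ge C_0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mean} gives the first term of $\mathsf R$, which dominates when $k=2$. Let $k\ge3$. Choose $\epsilon\le1/8$ by $\epsilon^{2q}N=c'L_0^{-(q+2)}$, with a small constant $c'\le c_q/2$. Put
\[
\tau=(1-\alpha)/8,\qquad m=\tau+\epsilon\cos(\pi/q),\qquad\kappa=1-\cos(\pi/q).
\]

\emph{The instances.} With probability $1/2$ the context is a special value $*$. Otherwise it is a number $z$ drawn from the law of $\xi$. There are $k$ contexts, each of probability at least $1/(2q)\ge p$. Let
\[
\theta_s=(1/\sqrt2,\ \sqrt2s\epsilon),\qquad\phi(x_a,*)=(1/\sqrt2,\,0),\qquad\phi(x_a,z)=(\sqrt2m,\ az/\sqrt2).
\]
All norms are at most one. Action $x_a$ yields $1/2$ in context $*$ and $m+as\epsilon z$ in context $z$. Both actions have mean reward $1/4+m/2$, which exceeds the baseline by at least $1/8$.

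The lowest reward of $x_s$ is $\tau$. So $x_s$ is safe, and it is optimal even without the constraint. In particular, every play has nonnegative regret. The lowest reward of $x_{-s}$ is $\tau-\kappa\epsilon$.

Call a play \emph{bold} if it gives $x_+$ or $x_-$ a weight $\gamma>1-\kappa\epsilon$. A play that is not bold costs at least $\kappa\epsilon/8$. A bold play of $x_{-s}$ is not $\theta_s$-safe, because in context $z=1$ it yields $\tau+(1-\gamma)\alpha/8-\gamma\kappa\epsilon<\tau$. At the first round with such a play, Constraint~\ref{con:safe} fails with conditional probability at least $p$. So an admissible algorithm makes such a play with probability at most $\delta/p\le1/10$.

\emph{Low regret gives a test.} Suppose that $\bE\R_T\le MT\kappa\epsilon/32$ under $\theta_+$. Some agent $i$ then has expected regret at most $T\kappa\epsilon/32$. By Markov's inequality, it makes a bold play with probability at least $3/4$. Let $E$ be the event that agent $i$ makes a bold play of $x_+$. Then
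\begin{equation}\label{eq:gap}
\mathbb P_+(E)-\mathbb P_-(E)\ge\frac34-\frac1{10}-\frac1{10}>\frac12 .
\end{equation}

\emph{The test is a protocol.} Given the array $Y$ of Lemma~\ref{lem:test}, the agents can simulate the algorithm. A shared fair coin decides whether $c_t=*$. If so, the rewards do not depend on $s$ and are generated privately. Otherwise, an agent that gives $x_a$ the weight $\gamma$ uses the reward
\[
(1-\gamma)/8+\gamma m+\gamma aY_\ti+\sqrt{1-\gamma^2}\,\eta',
\]
where $\eta'$ is a fresh standard Gaussian. This reproduces the joint law of all rewards under $\theta_s$, with $c_t=\xi_t$. At the end, agent $i$ sends the indicator of $E$. The protocol uses $C+1$ bits, which at most doubles $N$. So \eqref{eq:gap} contradicts Lemma~\ref{lem:test}(ii).

We conclude that $\bE\R_T>MT\kappa\epsilon/32\ge MTN^{-1/(2q)}/(KL_0)$ under $\theta_+$. The final claim follows from Theorem~\ref{thm:upper}.
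\end{proof}

\begin{remark}[A slack constraint]
Suppose, as in \cite{LM}, that the optimal action earns at least $r_\ti$ in every context. Then the minimax regret in our model is $\widetilde\Theta(M\sqrt T)$ for every $k\ge2$. For the upper bound, impose the same requirement on $\tilde u_\ti$ under $\tilde\theta_t$. A restrained agent then has $w_\ti\ge\Delta$, so Term 3 is $\tO(M)$ by \eqref{eq:pot}. Lemma~\ref{lem:mean} gives the lower bound. The second term of $\mathsf R$ is therefore the price of a binding constraint.
\end{remark}

\begin{remark}[The noise law]
Assumption~\ref{as:noise} cannot be weakened to unknown conditionally sub-Gaussian noise. Take the instances above with $M=1$ and $\epsilon=1/8$. Outside context $*$, add $-\gamma as\epsilon\xi'_t$ to the noise, where $\xi'_t$ is an independent copy of $\xi$. Since $\xi_t-\xi'_t$ is symmetric, the law of the rewards does not depend on $s$. Then \eqref{eq:gap} is impossible, and every safe algorithm has linear regret.
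\end{remark}

\section{Conservative Feature Vectors}
The algorithms in \cite{KB,MTA,LM} explore by perturbing the baseline. Suppose that the agents may also play $(1-\rho)b_\ti+\rho\zeta$ for any $\zeta\in\bR^d$ with $\|\zeta\|\le1$ and any $\rho\in[0,\Delta]$. The benchmark $u^\star_\ti$ is unchanged. Such plays measure $\ths$ directly. They remove the dependence of the exponent on $k$, but they do not restore square-root regret.

\begin{theorem}\label{thm:probe}
Let $k\ge3$, $T\ge M$ and $C\ge C_0$. If perturbed baselines are allowed, the minimax regret is $\widetilde\Theta((MT)^{2/3})$.
\end{theorem}
\begin{proof}
For the upper bound we use an initial exploration phase, as in \cite{Amani19}. Let $T_0=\lceil(MT)^{2/3}/M\rceil$, so that $MT_0\le2(MT)^{2/3}$. In the first $T_0$ rounds, each agent takes $\rho=\Delta/2$ and an independent, uniformly random signed basis vector $\zeta_\ti$. These plays are safe. Given the contexts, the vectors $(d/\rho)\zeta_\ti y_\ti$ are independent and sub-Gaussian with mean $\ths$. With probability at least $1-e^{-L}$, one synchronization therefore gives an estimate with error at most $\varepsilon=\tO((MT)^{-1/3})$.

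Afterwards use \eqref{eq:act}, replacing the ellipsoid condition in \eqref{eq:conf} by the ball of radius $\varepsilon$ around the estimate. Then $w_\ti\le2\varepsilon$. By Lemma~\ref{lem:width}(i) and the proof of Theorem~\ref{thm:dec}, each later round costs at most $KM\varepsilon$. The total is $\tO((MT)^{2/3})$.

For the lower bound, use the instances of Theorem~\ref{thm:lower} with three contexts, so that $q=3$ and $\kappa=1/2$. Take $\epsilon=c'(MT)^{-1/3}$. A perturbed baseline yields at most $15/64$, so it costs at least $1/64\ge\kappa\epsilon/8$. Count it as not bold. Suppose that $\bE\R_T\le MT\epsilon/64$ under $\theta_+$. Then \eqref{eq:gap} holds, and the expected number of perturbed plays under $\theta_+$ is at most $MT\epsilon$.

Consider the hybrid experiment in which perturbed plays are answered with $\theta_-$ and all other plays with $\theta_+$. By the chain rule, the relative entropy of the $\theta_+$ experiment with respect to the hybrid is at most $MT\epsilon\,\|\theta_+-\theta_-\|^2/2=4c'^3$. The hybrid and the $\theta_-$ experiment can be simulated from $Y$ by the same procedure. By Lemma~\ref{lem:test}(i), their relative entropy is at most $KTM^3\epsilon^6=Kc'^6M/T\le Kc'^6$. For small $c'$, Pinsker's inequality and the triangle inequality contradict \eqref{eq:gap}.
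\end{proof}

\section{Conclusion}
We determined the minimax regret of stage-wise conservative linear bandits with a shared hidden context, up to logarithms in the number of agents, the horizon and the communication budget. The cost of safety is the cost of locating the lowest component of a Gaussian mixture. For this task each reward counts as one sample, and each well-spent bit counts as about $M^{2k-4}$ samples, until all rewards have been sent. The optimal dependence on the dimension, efficient algorithms, and the trade-off under broadcast communication remain open.

\appendices
\section{Toy Example}\label{app:toy}
For $k=3$, the rewards in the proof of Theorem~\ref{thm:lower} are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Probability of the context & $1/2$ & $1/6$ & $1/3$\\
\midrule
Safe action $x_s$ & $1/2$ & $\tau+3\epsilon/2$ & $\tau$\\
Unsafe action $x_{-s}$ & $1/2$ & $\tau-\epsilon/2$ & $\tau+\epsilon$\\
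\bottomrule
\end{tabular}
\end{center}
The two actions have the same mean feature, mean reward and reward variance. Their third moments differ by order $\epsilon^3$, so one reward carries information of order $\epsilon^6$ about which action is safe. Used separately, the $M$ rewards of a round carry order $M\epsilon^6$. Their average has noise variance $1/M$ and carries order $M^3\epsilon^6$ when $M\epsilon^2\le1$. Until the safe action is identified, every play must give up order $\epsilon$. Setting the total information over $T$ rounds equal to one gives the two ends of Table~\ref{tab}.

\section{Preliminaries}
\begin{prop}[Standard Hermite identities]\label{prop:hermite}
Let $\eta\sim\mathcal N(0,1)$. Then $\He_j(x)=\bE(x+\mathrm i\eta)^j$, $\ \bE\,\He_j(x+\eta)=x^j$, and $\bE[\He_j(\eta)\He_l(\eta)]=j!\,\mathbf 1\{j=l\}$. Moreover, $\exp(ux-u^2/2)=\sum_ju^j\He_j(x)/j!$.
\end{prop}

\begin{prop}[Batch form of Theorem~1 in \cite{AYPS}]\label{prop:self}
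Let $\mathbf X_t$ be $\F_{t-1}$-measurable matrices. Let $e_t$ be $\F_t$-measurable vectors with $\bE[\exp(a^\top e_t)\mid\F_{t-1}]\le\exp(\sigma^2\|a\|^2/2)$ for all $a$. Put $V_t=I+\sum_{s\le t}\mathbf X_s^\top\mathbf X_s$ and $S_t=\sum_{s\le t}\mathbf X_s^\top e_s$. With probability at least $1-\delta'$, for all $t$,
\[
\|S_t\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(1/\delta')\big).
\]
\end{prop}
\begin{proof}
For each $a$, the process $\exp(a^\top S_t/\sigma-a^\top(V_t-I)a/2)$ is a supermartingale starting at one. Its average over $a\sim\mathcal N(0,I)$ is $(\det V_t)^{-1/2}\exp(\|S_t\|^2_{V_t^{-1}}/(2\sigma^2))$. Apply Ville's inequality.
\end{proof}

\end{document}
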